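# How often can measuring one more regulator create an edge in a gene expression graphical model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assisted estimation of gene expression networks rests on a hierarchy: adjusting for regulators may remove edges but should not create them. In this article, we determine how often this can fail for a given pair of genes when $q$ jointly Gaussian regulators are measured one at a time. For every even $q$, we construct a distribution under which the edge is present exactly when the number of measured regulators is odd. We then measure the regulators in a uniformly random order. Suppose that they explain at most half of the variance of each gene, and that their variance inflation factors have geometric mean at most $K\ge e$. The largest possible expected number of creations of a positive edge with partial correlation at least $\delta\le1/3$ is of order $\min\{q,1/\delta,\sqrt{HL}\}$, where $H=q\log K$ and $L=\log\{e+1/(\delta\sqrt H)\}$. When $q$, $K$ and $L$ diverge, it is asymptotic to $\min\{q/2,\pi^{-1}\sqrt{HL/2}\}$. The same results hold for rises from a nonpositive value, which include Simpson reversals. For edge creations, the sharp order under a bounded condition number is also obtained.

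**KEYWORDS** graphical models, hierarchy, regulators, Simpson's paradox, variance inflation

## 1 | INTRODUCTION

Gene expression networks are commonly constructed with Gaussian graphical models (GGMs), in which two genes are connected if they are dependent given the other genes. When regulators such as copy number variations or methylation are profiled, one can condition on them too. Yi et al. (2021) called the two constructions the gene-expression-only (GeO) and gene-expression-regulator (GeR) GGMs. They proposed that every GeR edge is a GeO edge and built this hierarchy into a joint estimator. They also gave an exception with two regulators, and suggested that failure needs regulators with complementary effects.

Their rationale applies to any panel of regulators, complete or not. It thus predicts that the network loses edges, and never gains them, as the panel grows. In this article, we ask how wrong this prediction can be. *How many times can the same edge be created as regulators are added?* Two features make the question nontrivial. Each creation starts from an exact conditional independence, and a covariance matrix has only $O(q^2)$ parameters with which to produce such independences among $2^q$ panels. In addition, the order of measurement need not be the unfavorable one.

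Several lines of work are related. Pearl (2014) and Dai and Wang (2025) constructed distributions in which an association reverses at every step of one prescribed sequence of covariates. Knaeble and Dutter (2017) gave conditions that exclude reversals, and Patel et al. (2015) examined empirically how associations vary across adjustment sets. Patterns of Gaussian conditional independence were studied by Lněnička and Matúš (2007) and Boege et al. (2019). None of these works bounds the frequency of such events in a random order.

With two genes and independent regulators, the partial covariance is linear in the panel indicators, and the Littlewood–Offord inequality of Erdős (1945) applies. In general, the edge is governed by a determinant of degree up to $q$ in these indicators. The strongest available results bound the average sensitivity of the sign (OpenAI, 2026) or of the zero set (Grebennikov, 2026) of a degree $d$ polynomial by $O(d\sqrt q)$. They are uninformative once $d\ge\sqrt q$.

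This study makes three contributions. First, it shows that the hierarchy can fail at every other step in *all* orders simultaneously. Second, it determines the worst-case frequency of failure in a random order, including the leading constant, in terms of the variance inflation factors (VIFs) and the edge strength. Third, it gives the sharp order for well-conditioned regulators, which stays bounded as $q$ grows with the edge strength fixed. To our knowledge, the question has not been considered before.

## 2 | METHODS

### 2.1 | Strategy

Let the gene expressions $Y_1,\dots,Y_p$ and regulators $X_1,\dots,X_q$ have a nondegenerate centered Gaussian distribution. Fix genes 1 and 2. *All variances, covariances and regressions below are conditional on $Y_3,\dots,Y_p$.* Scale $Y_1$ and $Y_2$ to have unit variance. For a panel $S\subseteq\{1,\dots,q\}$, define

$$c(S)=\operatorname{Cov}(Y_1,Y_2\mid X_S),\qquad \rho(S)=\operatorname{Corr}(Y_1,Y_2\mid X_S).$$

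The GeR-GGM for $S$ contains the edge if and only if $\rho(S)\ne0$. The empty panel gives the GeO-GGM.

Measure the regulators in a uniformly random order, and let $S_t$ consist of the first $t$. We count the violations of the hierarchy that have strength at least $\delta$:

$$N_\delta=\#\{t:\rho(S_{t-1})=0,\ \rho(S_t)\ge\delta\}.$$

We also consider the number $U_\delta$ of upcrossings. This is the largest $j$ for which there are times $t_1<t_1'<\dots<t_j<t_j'$ with $\rho(S_{t_i})\le0$ and $\rho(S_{t_i'})\ge\delta$ for all $i$. It requires no exact zero and includes sign reversals. Clearly $N_\delta\le U_\delta\le\lceil q/2\rceil$. Negative edges are handled by replacing $Y_2$ with $-Y_2$.

Our strategy is to attach a point in the plane to each regulator, namely the covariances of its standardized residual with the two genes. Measuring another regulator moves this point. A four-point inequality shows that the resulting logarithmic interaction between two points is controlled by the partial correlation of the two regulators. Along a random order, these contributions add up to the logarithms of the VIFs.

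#### 2.1.1 | Remarks

The constructions use Cauchy matrices, whose Schur complements are classically known to retain their form (see Gohberg et al., 1995). Geometrically spaced nodes go back to Newman (1964), and their connection with ill-conditioning is developed in Beckermann and Townsend (2017). The second-moment expansion that starts our upper bounds is borrowed from work on polynomial threshold functions (Diakonikolas et al., 2014; Harsha et al., 2014). There the cross terms are handled by induction on the degree, which the four-point inequality replaces.

### 2.2 | A small example

Take $p=2$ and $q=4$. Before rescaling, let $\operatorname{Var}Y_1=20$, $\operatorname{Var}Y_2=5$, $\operatorname{Cov}(Y_1,Y_2)=0$, and

$$\operatorname{Cov}(X_k,X_l)=\frac2{k+l},\qquad \operatorname{Cov}(Y_1,X_k)=1,\qquad \operatorname{Cov}(Y_2,X_k)=-\frac1k .$$

The conditional covariance of the genes is 1 for all eight odd panels and 0 for all eight even panels. One order is shown in Table 1. Each of the 24 orders creates the edge twice.

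**TABLE 1** The edge along one order of measurement

| Panel | $\emptyset$ | $\{1\}$ | $\{1,2\}$ | $\{1,2,3\}$ | $\{1,2,3,4\}$ |
|---|---|---|---|---|---|
| Conditional covariance | 0 | 1 | 0 | 1 | 0 |
| $\rho(S)$ | 0 | 0.115 | 0 | 0.150 | 0 |

### 2.3 | Statistical properties

Let $\mathrm{VIF}_k=\operatorname{Var}(X_k)/\operatorname{Var}(X_k\mid X_{-k})$. Each result below specifies which of the following conditions it uses.

**Condition 1.** $\operatorname{Var}(Y_i\mid X)\ge1/2$ for $i=1,2$.

**Condition 2.** $(\prod_k\mathrm{VIF}_k)^{1/q}\le K$, where $K\ge e$.

**Condition 3.** The correlation matrix of $X$ has condition number at most $\kappa$, where $\kappa>1$.

Condition 1 keeps partial covariances and partial correlations comparable. Condition 3 is the usual eigenvalue assumption, and it implies Condition 2 with $K=\max(e,\kappa)$.

**Theorem 1.**

*(I) For every even $q\ge2$, there is a distribution with $p=2$ satisfying Condition 1 such that $\rho(S)=0$ for even $|S|$ and $\rho(S)\ge1/(6q)$ for odd $|S|$. Both genes have positive regression coefficients on all regulators, and their errors are independent. Under Condition 1, $1/(6q)$ cannot be replaced by any number above $1/q$.*

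*(II) For any nondegenerate Gaussian distribution, suppose that $\rho(S)=0$ for $|S|\in\{0,2\}$ and $\rho(S)\ne0$ for $|S|=1$. Then $\rho(S)=0$ for every $S$ of even size.*

In (I), the GeO-GGM has no edge, so half of all panels violate the hierarchy in its original form. No regression coefficients have opposite signs, and the cancellation comes from correlation among the regulators. Correlating the two errors gives a distribution with a Simpson reversal at every step of every order. Result (II) explains how exponentially many independences can hold together.

**Theorem 2.** *Let $q\ge2$ and $0<\delta\le1/3$, and define*

$$H=q\log K,\qquad L=\log\Big(e+\frac1{\delta\sqrt H}\Big),\qquad \Phi=\min\Big\{q,\ \frac1\delta,\ \sqrt{HL}\Big\}.$$

*Take suprema over all distributions satisfying Conditions 1 and 2. Then:*

*(I) $\Phi/40\le\sup E N_\delta\le\sup E U_\delta\le4\Phi$;*

*(II) as $q,K,L\to\infty$ at arbitrary relative rates, both suprema equal*

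$$(1+o(1))\min\Big\{\frac q2,\ \frac1\pi\sqrt{\frac{HL}2}\Big\}.$$

These results have the following implications. If $K$ and $1/\delta$ are at most polynomial in $q$, the expected fraction of steps with a violation is $O(\log q/\sqrt q)$. Failure at a fixed fraction of the steps requires $K$ or $1/\delta$ to be of size $\exp(\Omega(\sqrt q))$, and this size suffices. In the regime of (II), failure at asymptotically every other step is possible exactly when $L\log K\ge(\pi^2/2-o(1))q$. Finally, asking for exact conditional independence before each rise costs nothing in the worst case, even in the leading constant.

The extremal distributions in Theorem 2 may contain highly collinear regulators. The next result excludes them.

**Theorem 3.** *Let $q\ge2$ and $0<\delta\le1/3$, and define*

$$m=\min\{q,1/\delta\},\qquad \Psi=\min\Big\{m,\ \sqrt{m\log\{e/(m\delta)\}}\Big\}.$$

*Over all distributions satisfying Conditions 1 and 3,*

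$$\theta_\kappa\Psi\le\sup EN_\delta\le C\kappa\Psi,$$

*where $C$ is an absolute constant and $\theta_\kappa>0$ depends only on $\kappa$.*

For fixed $\kappa$ and $q\ge1/\delta$, the worst case is therefore of order $\delta^{-1/2}$, however many regulators there are. Proofs are given in the Appendix.

## 3 | DISCUSSION

We have studied the hierarchy of Yi et al. (2021) as a statement about growing panels of regulators. It can fail as often as is logically possible. Nevertheless, under Conditions 1 and 2 with $L\log K=o(q)$, a violation of strength $\delta$ occurs at a vanishing expected fraction of the steps. This conclusion needs no causal model and no genericity assumption. As the theorems concern positive definite matrices, they also apply to nonsingular sample covariance matrices that meet the conditions.

The scope of the upper bounds should be noted. They concern one gene pair and successive panels in a random order. They do not guarantee the hierarchy between the empty panel and a large one, since a single creation can break it. The leading constant is determined for edges of a given sign, and the count over both signs is determined only within a further factor of two. The dependence on $\kappa$ in Theorem 3 is not claimed to be optimal.

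## APPENDIX

### A.1 | Preliminaries

For a function of the panel, write $\Delta_kf(S)=f(S\cup k)-f(S\setminus k)$. Let $Z_k(S)$ be the residual of $X_k$ on $X_{S\setminus k}$, scaled to unit variance, and put

$$w_k(S)=(u_k,v_k)=\big(\operatorname{Cov}(Y_1,Z_k(S)),\ \operatorname{Cov}(Y_2,Z_k(S))\big).$$

This vector does not depend on whether $k\in S$. Measuring $X_k$ reduces the two conditional variances by $u_k^2$ and $v_k^2$, and $\Delta_kc=-u_kv_k$. Under Condition 1, along every order,

$$\sum_{\text{steps}}(u^2+v^2)\le1,\qquad \sum_{\text{steps}}|uv|\le\tfrac12,\qquad \tfrac12|\rho(S)|\le|c(S)|\le|\rho(S)|. \tag{1}$$

An upcrossing raises $c$ by at least $\delta/2$, so $U_\delta\le1/\delta$.

Let $r_{kl}(S)$ be the partial correlation of $X_k$ and $X_l$ given $X_T$, where $T=S\setminus\{k,l\}$. Writing $r=r_{kl}$, we have $Z_k(T\cup l)=\{Z_k(T)-rZ_l(T)\}/\sqrt{1-r^2}$. Thus, with $w=w_k(T)$ and $z=w_l(T)$,

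$$w_k(T\cup l)=\frac{w-rz}{\sqrt{1-r^2}},\qquad w_l(T\cup k)=\frac{z-rw}{\sqrt{1-r^2}}. \tag{2}$$

Let $E_s$ and $P_s$ refer to a panel that contains each regulator independently with probability $s$. Generate the random order from independent uniform arrival times, and let $k_t$ be the $t$th arrival. If $f_k(S)$ does not depend on whether $k\in S$, conditioning on the arrival time of $k$ gives

$$E\sum_tf_{k_t}(S_{t-1})=\int_0^1\sum_kE_sf_k(S)\,ds. \tag{3}$$

The increment of $\log\operatorname{Var}(X_k\mid X_{S\setminus k})$ on adding $l\ne k$ is $\log(1-r_{kl}^2)$. These increments telescope along any order, so (3) yields

$$\int_0^1\mathcal H(s)\,ds=\sum_k\log\mathrm{VIF}_k,\qquad \mathcal H(s):=\sum_{k\ne l}E_s\{-\log(1-r_{kl}^2)\}. \tag{4}$$

Sums over $k\neq l$ run over ordered pairs.

Put $\xi_k=(1\{k\in S\}-s)/\{s(1-s)\}$. Then $E_s\xi_k^2=1/\{s(1-s)\}$, $E_s\xi_kf=E_s\Delta_kf$, and $E_s\xi_k\xi_lf=E_s\Delta_k\Delta_lf$ for $k\ne l$.

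Suppose that $g(S)\in[-1/2,1/2]$ is a nondecreasing function of $c(S)$, and that $\psi$ is a real function on the plane with $uv\,\psi(u,v)\ge0$ and $\psi=0$ when $uv=0$. Then $|\psi(w_k)\Delta_kg|=-\psi(w_k)\Delta_kg$, and therefore

$$\sum_kE_s|\psi(w_k)\Delta_kg|=-E_s\Big[g\sum_k\xi_k\psi(w_k)\Big]\le\frac12\Big[E_s\Big(\sum_k\xi_k\psi(w_k)\Big)^2\Big]^{1/2}. \tag{5}$$

### A.2 | Proof of Theorem 1

**Lemma 1.** *For even $n\ge2$ and $h>0$, there is a nondegenerate Gaussian vector $(X_1,\dots,X_n)$ with $|\operatorname{Corr}(X_k,X_l)|=\operatorname{sech}(h(k-l))$ and $\log\mathrm{VIF}_k\le\pi^2/(2h)$ for all $k$. It has two linear combinations $F_1,F_2$ with positive coefficients and a common variance $\nu^2\in[n,ne^{hn}]$ such that*

$$\operatorname{Cov}(F_1,F_2\mid X_S)=1\{|S|\text{ is odd}\}.$$

*Proof.* Put $x_k=h\{k-(n+1)/2\}$ and $P_S(k)=\prod_{j\in S}\tanh(x_k-x_j)$. Prescribe

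$$\operatorname{Cov}(X_k,X_l)=\operatorname{sech}(x_k-x_l),\qquad \operatorname{Cov}(F_1,X_k)=e^{x_k},\qquad \operatorname{Cov}(F_2,X_k)=-e^{-x_k}.$$

We use the identities

$$\operatorname{sech}(x-y)-\operatorname{sech}x\operatorname{sech}y=\tanh x\tanh y\operatorname{sech}(x-y),\qquad e^{\pm x}-\operatorname{sech}x=\pm e^{\pm x}\tanh x.$$

Eliminating one variable at a time gives, for $k,l\notin S$,

$$\begin{aligned}\operatorname{Cov}(X_k,X_l\mid X_S)&=P_S(k)P_S(l)\operatorname{sech}(x_k-x_l),\\ \operatorname{Cov}(F_1,X_k\mid X_S)&=P_S(k)e^{x_k},\\ \operatorname{Cov}(F_2,X_k\mid X_S)&=(-1)^{|S|+1}P_S(k)e^{-x_k}.\end{aligned}$$

All pivots $P_S(k)^2$ are positive. So the matrix is positive definite, and $F_1,F_2$ are uniquely defined in the span of $X$.

Adding $k$ to $S$ changes the conditional covariance of $F_1,F_2$ by $(-1)^{|S|}$. This covariance is zero at $|S|=n$, which is even, and the parity formula follows. The same step reduces the two variances by $e^{2x_k}$ and $e^{-2x_k}$. By symmetry of the nodes, both variances equal $\nu^2=\sum_k\cosh2x_k\in[n,ne^{hn}]$.

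Now let $S$ consist of all indices except $k$. The coefficients of $X_k$ in $F_1$ and $F_2$ are $e^{x_k}/P_S(k)$ and $e^{-x_k}/P_S(k)$. Changing the sign of $X_k$ where necessary makes both positive. Finally,

$$\log\mathrm{VIF}_k=-\log P_S(k)^2\le4\sum_{j\ge1}\log\coth(hj)\le\frac4h\int_0^\infty\log\coth x\,dx=\frac{\pi^2}{2h}.\qquad\square$$

Let $Y_i=(F_i+\nu\epsilon_i)/(\sqrt2\,\nu)$ with independent standard normal errors. We call this the $(n,h)$ model. It satisfies Condition 1, and

$$\rho(S)=0\ \text{ for even }|S|,\qquad \rho(S)\ge\frac1{2ne^{hn}}\ \text{ for odd }|S|. \tag{6}$$

Taking $n=q$ and $h=1/q$ gives the distribution in (I). If this pattern holds with strength $\delta$, each step changes $c$ by at least $\delta/2$, and (1) gives $\delta\le1/q$. If the errors are instead given correlation $-1/(2\nu^2)$, then $c(S)=(-1)^{|S|+1}/(4\nu^2)$, which is the reversal example mentioned after the theorem.

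For (II), standardize $X$ and let $R$ be its correlation matrix. Put $a_k=\operatorname{Cov}(Y_1,X_k)$ and $b_k=\operatorname{Cov}(Y_2,X_k)$. The assumptions give $a_kb_k\ne0$ and

$$R_{kl}(a_kb_l+a_lb_k)=a_kb_k+a_lb_l\quad\text{for all }k,l.$$

Let $D=\operatorname{diag}(a_k/b_k)$ and $y_k=1/b_k$. Division by $b_kb_l$ shows that $W=RD-ay^\top$ is skew-symmetric. Restrict all vectors and matrices to $S$. Column operations give

$$c(S)\det R\,\det D=\det\begin{pmatrix}0&b^\top\\a&R\end{pmatrix}\det D=\det\begin{pmatrix}0&a^\top\\a&W\end{pmatrix}.$$

After negating its first row, the last matrix is skew-symmetric of order $|S|+1$. Its determinant vanishes when $|S|$ is even. $\square$

### A.3 | Proof of Theorem 2

For $w=(u,v)$ with $uv\ne0$, put $\sigma(w)=\operatorname{sgn}(uv)$ and $\tau(w)=\log|u/v|$. Fix $\lambda\in(0,1)$ and define

$$\gamma(w,z)=\sigma(w)\sigma(z)e^{-|\tau(w)-\tau(z)|},\qquad \Gamma(w,z)=-\log\{1-\lambda\gamma(w,z)\}.$$

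The kernel $\Gamma$ is unchanged when either argument is multiplied by a nonzero scalar. Its diagonal value is $D_\lambda=-\log(1-\lambda)$.

**Lemma 2 (four-point inequality).** *Let $w,z$ be linearly independent and $|r|<1$. If $w$, $z$, $w-rz$ and $z-rw$ lie off the coordinate axes, then*

$$\Gamma(w-rz,z-rw)-\Gamma(w-rz,z)-\Gamma(w,z-rw)+\Gamma(w,z)\le-\log(1-r^2).$$

*Proof.* Replacing $z$ by $-z$ if necessary and rescaling both vectors by a common factor, assume that $r\ge0$ and $|\det(w,z)|=1$.

Let $Q(w,z)=w^{(1)}z^{(2)}+w^{(2)}z^{(1)}$, where superscripts denote coordinates. For any independent pair off the axes, the ratio $y=Q/|\det|$ satisfies $\gamma=(|y|-1)/(|y|+1)$. Hence $\Gamma=f(y)$, where

$$f(y)=\log(1+|y|)-\log(A+|y|)+D_\lambda,\qquad A=\frac{1+\lambda}{1-\lambda}>1.$$

For $\alpha,\beta\in[0,r]$, put $w_\alpha=w-\alpha z$ and $z_\beta=z-\beta w$. This pair has absolute determinant $1-\alpha\beta$, so its ratio is

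$$y(\alpha,\beta)=\frac{(1+\alpha\beta)Q(w,z)-\beta Q(w,w)-\alpha Q(z,z)}{1-\alpha\beta}.$$

Differentiation gives

$$\partial_\alpha y=-\frac{Q(z_\beta,z_\beta)}{(1-\alpha\beta)^2},\qquad \partial_\beta y=-\frac{Q(w_\alpha,w_\alpha)}{(1-\alpha\beta)^2},\qquad \partial_\alpha\partial_\beta y=\frac{2y}{(1-\alpha\beta)^2}.$$

The identity $Q(w,w)Q(z,z)=Q(w,z)^2-\det(w,z)^2$, applied to $w_\alpha,z_\beta$, shows that $\partial_\alpha y\,\partial_\beta y=(y^2-1)/(1-\alpha\beta)^2$. For any $C^2$ function $\tilde f$, it follows that

$$\partial_\alpha\partial_\beta\tilde f(y)=\frac{\{(y^2-1)\tilde f'(y)\}'}{(1-\alpha\beta)^2}.$$

The integral of $(1-\alpha\beta)^{-2}$ over $[0,r]^2$ is $-\log(1-r^2)$. So the required inequality holds for every $C^2$ function $\tilde f$ with $\{(y^2-1)\tilde f'\}'\le1$.

For our $f$ and $y\ne0$,

$$\varphi(y):=(y^2-1)f'(y)=\operatorname{sgn}(y)(A-1)\frac{|y|-1}{|y|+A},\qquad \varphi'(y)=\frac{A^2-1}{(|y|+A)^2}<1.$$

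At zero, $\varphi$ jumps downward. We can therefore modify it on $[-\varepsilon,\varepsilon]$ to obtain a $C^1$ function with derivative at most 1, bounded there uniformly in $\varepsilon\le1/2$. Dividing by $y^2-1$ on that interval and integrating produces admissible $C^2$ functions that converge uniformly to $f$ as $\varepsilon\to0$. $\square$

**Lemma 3.** *Let $L>0$ and $\zeta_\lambda=\sum_{i\text{ odd}}\lambda^i/i^2$. There is a function $\chi\ge0$, equal to 1 on $[-L,L]$, such that for all points $w_k$ off the axes and all real $\xi_k$,*

$$\Big(\sum_k\xi_k\sigma(w_k)\chi(\tau(w_k))\Big)^2\le\frac{1+L}{\zeta_\lambda}\sum_{k,l}\xi_k\xi_l\Gamma(w_k,w_l).$$

*Proof.* For each integer $i\ge1$, the kernel $e^{-i|x-x'|}$ is positive definite. Hence $M_i=\sum_{k,l}\xi_k\xi_l\gamma(w_k,w_l)^i\ge0$, and the double sum in the lemma equals $\sum_{i\ge1}\lambda^iM_i/i$.

Let $\mu_i$ have mass $1/2$ at each of $\pm L$ and density $i/2$ on $[-L,L]$. Its potential $\chi_i(x)=\int e^{-i|x-x'|}d\mu_i(x')$ is positive and equals 1 on $[-L,L]$. Its energy $\int\chi_i\,d\mu_i$ is thus $1+iL$. For odd $i$, the Cauchy–Schwarz inequality for this kernel gives

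$$\Big(\sum_k\xi_k\sigma(w_k)\chi_i(\tau(w_k))\Big)^2\le(1+iL)M_i.$$

Let $\chi$ be the average of the $\chi_i$ over odd $i$, with weights proportional to $\lambda^i/\{i(1+iL)\}$. These unnormalized weights sum to at least $\zeta_\lambda/(1+L)$. Jensen's inequality completes the proof. $\square$

*Upper bounds.* Put $g(S)=\min\{1,\max\{0,2c(S)/\delta\}\}-1/2$, and let $V=\sum_t|g(S_t)-g(S_{t-1})|$. By (1), $V\ge2U_\delta-1$.

The expectation $EV$ is continuous in $\operatorname{Cov}((Y_1,Y_2),X)$. With the other blocks fixed, the values of this block allowed by nondegeneracy and Condition 1 form a convex set with nonempty interior. Each $u_k(T)$, each $v_k(T)$, and each $\det(w_k(T),w_l(T))$ with distinct $k,l\notin T$ is a nonzero polynomial in the block. In bounding $EV$, we may therefore assume that none of them vanishes.

By (2) and Lemma 2, $\Delta_k\Delta_l\Gamma(w_k,w_l)\le-\log(1-r_{kl}^2)$ for $k\ne l$. Consequently,

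$$E_s\sum_{k,l}\xi_k\xi_l\Gamma(w_k,w_l)\le\frac{qD_\lambda}{s(1-s)}+\mathcal H(s).$$

Apply (5) with $\psi(w)=\sigma(w)\chi(\tau(w))$, use Lemma 3, and integrate by (3). We have $\int_0^1\{s(1-s)\}^{-1/2}ds=\pi$, while (4) and Condition 2 give $\int_0^1\sqrt{\mathcal H(s)}\,ds\le\sqrt H$. So the steps with $|\tau|\le L$ contribute to $EV$ at most

$$\frac12\sqrt{\frac{1+L}{\zeta_\lambda}}\,\Big(\sqrt H+\pi\sqrt{qD_\lambda}\Big).$$

At every other step, $|\Delta_kg|\le2|uv|/\delta\le2e^{-L}(u^2+v^2)/\delta$. By (1), these steps contribute at most $2e^{-L}/\delta\le2\sqrt H$. Hence

$$EU_\delta\le\frac12+\sqrt H+\frac14\sqrt{\frac{1+L}{\zeta_\lambda}}\,\Big(\sqrt H+\pi\sqrt{qD_\lambda}\Big). \tag{7}$$

Take $\lambda=1/2$. Since $\zeta_{1/2}\ge1/2$, $L\ge1$ and $H\ge q\ge2$, the right side is at most $4\sqrt{HL}$. Together with $U_\delta\le\min(q,1/\delta)$, this proves the upper bound in (I).

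For (II), fix $\lambda$ and note that $q/H\to0$. The right side of (7) is then $(1+o(1))\sqrt{HL/(16\zeta_\lambda)}$. Let $\lambda\uparrow1$, so that $\zeta_\lambda\to\pi^2/8$, and combine with $U_\delta\le\lceil q/2\rceil$.

*Lower bounds.* For even $n\le q$, take the $(n,h)$ model with $h=\pi^2n/(2H)$, and add $q-n$ independent noise regulators. Condition 2 holds by Lemma 1. By (6), $N_\delta=n/2$ in every order, provided that

$$2n\delta\exp\{\pi^2n^2/(2H)\}\le1. \tag{8}$$

For (II), fix $\varepsilon\in(0,1)$ and take the largest even $n\le\min\{q,(1-\varepsilon)\sqrt{2HL}/\pi\}$. Since $\delta\sqrt H=1/(e^L-e)$, the left side of (8) is at most $\sqrt L\,e^{(1-\varepsilon)L}/(e^L-e)$, which tends to zero. Letting $\varepsilon\downarrow0$ proves (II).

For (I), first suppose that $\Phi\ge20$ and take $n=2\lfloor\Phi/20\rfloor\le\Phi/10$. The left side of (8) is at most $2n\delta e^{L/20}$. There are two cases.

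- If $\delta\sqrt H\ge1$, then $L<2$ and $n\delta\le1/10$, so (8) holds.
- Otherwise $\delta\sqrt H\le4e^{-L}$, and $2n\delta e^{L/20}\le0.8\sqrt L\,e^{-0.95L}<1$.

Thus $N_\delta=n/2\ge\Phi/40$.

If $\Phi<20$, use the example of Yi et al. (2021), with independent standard normal regulators and errors:

$$Y_1=\frac{X_1+X_2}2+\frac{\epsilon_1}{\sqrt2},\qquad Y_2=\frac{X_1-X_2}2+\frac{\epsilon_2}{\sqrt2}. \tag{9}$$

Here $\rho$ moves from 0 to $1/3$ if $X_2$ precedes $X_1$. So $EN_\delta=1/2\ge\Phi/40$. $\square$

### A.4 | Proof of Theorem 3

*Upper bound.* We first show that, for every $S$ and $k$,

$$\sum_l|w_l(S)|^2\le\kappa,\qquad \sum_{l\ne k}r_{kl}(S)^2\le2\kappa. \tag{10}$$

Standardize $X$ and let $R$ be its correlation matrix. The residuals $Z_l(S)$ with $l\notin S$ are standardized from a vector whose covariance is a Schur complement of $R$. Those with $l\in S$ are standardized from $R_{SS}^{-1}X_S$, whose covariance is $R_{SS}^{-1}$. Both matrices have condition number at most $\kappa$, and the two groups are orthogonal. So the covariance matrix of all the $Z_l(S)$ has norm at most $\kappa$. Therefore $\sum_l\operatorname{Cov}(W,Z_l(S))^2\le\kappa\operatorname{Var}W$ for every square-integrable variable $W$.

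Taking $W=E(Y_i\mid X)$ for $i=1,2$ proves the first bound in (10). For the second, take $W=Z_k$. For $l\notin S$, $r_{kl}$ is $\operatorname{Cov}(Z_k,Z_l)$ at the panel $S\setminus k$. For $l\in S$, it is $-\operatorname{Cov}(Z_k,Z_l)$ at the panel $S\cup k$.

For each integer $j$, define a function that is zero on the axes and otherwise equals

$$\psi_j(w)=\sigma(w)\,(1-|\tau(w)-j|)_+\,\min\{1,(1+\log(2|uv|/\delta))_+\}.$$

At most two of these functions are nonzero at any point, and $\sum_j|\psi_j|=1$ when $|uv|\ge\delta/2$. Let $w'$ and $z'$ be the two updated vectors in (2). We claim that

$$|\psi_j(w')-\psi_j(w)|\,|\psi_j(z')-\psi_j(z)|\le900r^2. \tag{11}$$

The linear map $(u,v)\mapsto(e^{-j/2}u,e^{j/2}v)$ reduces the claim to $j=0$. The function $\psi_0$ is continuous and piecewise smooth, with $|w|\,|\nabla\psi_0(w)|\le2(e+e^{-1})<6.5$. Treating $|w'-w|\le|w|/2$ and its complement separately gives

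$$|\psi_0(w')-\psi_0(w)|\le\min\{2,\ 13|w'-w|/|w|\}\qquad(w\ne0).$$

Claim (11) is immediate if $|r|\ge1/2$ or $w=z=0$. Otherwise assume by symmetry that $|z|\le|w|$. Then

$$|w'-w|\le r^2|w|+\tfrac54|r||z|,\qquad |z'-z|\le\tfrac94|r||w|.$$

If $|z|\le|r||w|$, the two factors in (11) are at most $30r^2$ and 2. If not, they are at most $30|r||z|/|w|$ and $30|r||w|/|z|$. This proves the claim.

Write $\phi_k=\psi_j(w_k)$ and $a_j(s)=\sum_kP_s(\phi_k\ne0)$. For $k\ne l$, we have $E_s\xi_k\xi_l\phi_k\phi_l=E_s(\Delta_l\phi_k)(\Delta_k\phi_l)$. The last product vanishes unless $\phi_k$ is nonzero for at least one of the two states of $l$. Each state has probability at least $s(1-s)$, and $r_{kl}$ does not depend on the state. So (10) and (11) give

$$E_s\Big(\sum_k\xi_k\phi_k\Big)^2\le\frac{a_j(s)+900\sum_{k\ne l}E_s[r_{kl}^21\{\phi_k\ne0\}]}{s(1-s)}\le\frac{(1+1800\kappa)\,a_j(s)}{s(1-s)}.$$

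Take $g=1\{c>0\}-1/2$. At a violation, $\Delta_kg=1$ and $|u_kv_k|\ge\delta/2$. By (3) and (5),

$$EN_\delta\le C\sqrt\kappa\int_0^1\sum_j\sqrt{a_j(s)}\,\frac{ds}{\sqrt{s(1-s)}}.$$

We have $\sum_ja_j\le2q$. Also, $\psi_j(w)\ne0$ implies $|w|^2\ge\delta e^{|j|}/(2e^2)$, so (10) gives $a_j\le15\kappa e^{-|j|}/\delta$.

Put $J=\lceil\log\{1/(m\delta)\}\rceil$. The terms $\sqrt{a_j}$ with $|j|\ge J$ sum to at most $C\sqrt{\kappa m}$. Terms with $|j|<J$ occur only when $m=q$, and they sum to at most $2\sqrt{Jm}$. Hence $EN_\delta\le C\kappa\sqrt{m\log\{e/(m\delta)\}}$. Since also $N_\delta\le m$, the upper bound follows.

*Lower bound.* Choose $h=h(\kappa)$ such that $2\sum_{j\ge1}\operatorname{sech}(hj)\le(\kappa-1)/(\kappa+1)$. Take $2b$ independent blocks from Lemma 1, each of size $n$, and pad with noise regulators. Gershgorin's theorem gives Condition 3.

For gene 1, add up $F_1$ over all blocks. For gene 2, add up $F_2$ over the first $b$ blocks and subtract it over the others. Add to each gene an independent error of the same variance $2b\nu^2$, and standardize. Then Condition 1 holds and

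$$c(S)=\frac{O_+(S)-O_-(S)}{4b\nu^2},$$

where $O_\pm$ count the blocks in the two groups that meet $S$ in an odd number of regulators. Every block regulator changes the numerator by $\pm1$.

Fix such a regulator $k$, and pair its block with one from the other group. In the panel $S\setminus k$, these two blocks have equal parity with probability $\{1+(1-2s)^{2n-1}\}/2$, whose integral over $s$ is $1/2$.

The remaining blocks contribute the difference of two independent, identically distributed binomial variables with $b-1$ trials. By Chebyshev's inequality, their common distribution gives mass at least $3/4$ to a set of at most $3\sqrt b$ integers. By Cauchy–Schwarz, they are equal with probability at least $3/(16\sqrt b)$.

By (3), the expected number of steps leaving zero is at least $3n\sqrt b/16$. Exchanging the two groups shows that half of this expectation comes from upward steps. Hence

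$$EN_\delta\ge\tfrac3{32}\,n\sqrt b\qquad\text{whenever }2bn\le q\text{ and }4bne^{hn}\le1/\delta.$$

Put $\Lambda=\log\{e/(m\delta)\}\ge1$ and $m'=me^{-2h}/2$. If $m'<4$, then $\Psi\le8e^{2h}$ and model (9) suffices. Otherwise, take the largest even $n\le\min\{m'/2,\ 2+(\Lambda-1)/h\}$, and let $b=\lfloor m'/(2n)\rfloor$. Then $2bn\le m'\le q$ and $4bne^{hn}\le me^{\Lambda-1}=1/\delta$. Finally, $n\sqrt b\ge\sqrt{nm'}/2$, which is at least a positive constant depending on $\kappa$ times $\sqrt{m\min(m,\Lambda)}=\Psi$. $\square$
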